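# EXACT SPIKE PERTURBATIONS AND PARABOLIC EQUATIONS WHOSE FINAL STATE DETERMINES THE BOUNDARY CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed spike perturbations reproduce an average of two boundary controls up to a small error in the state. We ask whether this error can be made zero at the final time, for the equation $\partial_t y-\operatorname{div}(a(x)\nabla y)=0$ with a controlled, possibly nonlinear, Neumann condition. If $a$ is Lipschitz and the boundary is $C^{1,1}$, the answer is yes when the flux does not depend on the state. It is also yes when the two controls give uniformly different fluxes near the final time. For a generic continuous $a$ in dimension $n\ge3$ the answer is no, except in trivial cases, because the final state determines the whole history of the boundary flux. For $n\ge5$ this also happens for a coefficient that is Hölder continuous of every order less than one. For these equations the bang-bang principle of time-optimal control fails.

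**Key words.** spike perturbations, boundary control, parabolic equations, Lyapunov convexity theorem, bang-bang principle, unique continuation

**AMS subject classifications.** 49K20, 49J45, 35K20, 93B05

**1. Introduction.** Proofs of Pontryagin's principle for partial differential equations need a substitute for the convexity of the control set. In the work of Casas [6] on parabolic boundary control, a control $u$ is replaced by another control $v$ on a finely distributed set that fills a fraction $\rho$ of the lateral boundary. According to [6, Theorem 5.2], the new state is $y+\rho z+r_\rho$, where $z$ solves the linearized equation and $r_\rho=o(\rho)$ uniformly. The coefficients of the operator only have to be bounded and measurable.

A small remainder suffices for the state constraints of [6], which include only finitely many equalities. It does not preserve a prescribed final state. This suggests the question studied here: *can the set be chosen so that the spike perturbation and the average of the two controls give exactly the same final state?* For a linear equation this means $r_\rho(T)=0$.

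For linear ordinary differential equations, an affirmative answer is given by Lyapunov's convexity theorem. In infinite dimensions that theorem can fail, and relaxation results such as those of Hante and Sager [10] are approximate. Kingman and Robertson [11] and Knowles [12] found the condition under which it survives. In our setting, every set of positive measure must support a nonzero flux that has no effect on the final state.

This condition follows from null controllability from measurable sets. The latter has been studied in connection with the bang-bang principle; see Schmidt [21], Mizel and Seidman [18], and Phung and Wang [19]. Measurable subsets of the lateral boundary were treated under analyticity assumptions by Apraiz, Escauriaza, Wang, and Zhang [2] and by Escauriaza, Montaner, and Zhang [8]. Using a theorem of Logunov and Malinnikova [15], Burq and Moyano [4] allowed Lipschitz coefficients for interior controls, and Burq and Zuily [5] obtained elliptic estimates from boundary sets. We combine these methods to treat Neumann controls on measurable sets, for time-independent Lipschitz coefficients and a $C^{1,1}$ boundary. This gives exact spike perturbations when the flux is independent of the state. Under a nondegeneracy condition near the final time, it also gives them for nonlinear boundary conditions.

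Our main result shows that the situation is reversed for less regular coefficients. If $n\ge3$, then for a generic continuous, time-independent coefficient, two different fluxes in $L^2(\Sigma_T)$ never produce the same final state. If $n\ge5$, there is such a coefficient in every Hölder class $C^{0,\alpha}$, $\alpha<1$. In those dimensions the Lipschitz assumption is therefore sharp in the Hölder scale.

For a single actuator with a fixed spatial profile, injectivity of this kind is a familiar consequence of Müntz's theorem. Here the flux is an arbitrary function of space and time, and we know of no earlier example. The closest results are the counterexamples to unique continuation of Pliś [20], Miller [17], and Mandache [16], and the compactly supported eigenfunction of Filonov [9]. Such an eigenfunction destroys controllability, but it tells us nothing about the control, which never excites it. Our argument is that, after a small and suitably chosen change of the coefficient, it records an almost arbitrary spatial moment of the Laplace transform of the flux at its eigenvalue. We then produce enough eigenfunctions to record the entire flux.

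Section 2 contains the hypotheses. The positive and negative results are stated in sections 3 and 4. Their tools are developed in sections 5 and 6, respectively, and the proofs are completed in section 7.

**2. Setting of the problem.** Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded connected open set with Lipschitz boundary $\Gamma$ and surface measure $\sigma$. We write $\Omega_T=\Omega\times(0,T)$, $\Sigma_T=\Gamma\times(0,T)$, and $m=\sigma\otimes dt$.

Let $\mathcal A$ be the set of continuous maps from $\bar\Omega$ to the real symmetric positive definite $n\times n$ matrices. With the uniform norm it is an open subset of a Banach space, hence a Baire space. For $a\in\mathcal A$ we put $Ay=-\operatorname{div}(a\nabla y)$ and consider

$$
(2.1)\qquad \partial_ty+Ay=0\ \text{ in }\Omega_T,\qquad \partial_{\nu_A}y=f(x,t,y,u)\ \text{ on }\Sigma_T,\qquad y(0)=y_0\in C(\bar\Omega).
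$$

The controls take values in a metric space $\mathcal K$. As in [6], $f$ is $C^1$ in $y$ and

$$
(2.2)\qquad \partial_yf\le0,\qquad |f(x,t,0,u)|+|\partial_yf(x,t,y,u)|\le C_M\quad\text{for }|y|\le M .
$$

The set $\mathcal U$ consists of the measurable $u:\Sigma_T\to\mathcal K$ for which $f(\cdot,y,u(\cdot))$ is measurable for all $y$. We often omit the variables $(x,t)$.

Fix $u,v\in\mathcal U$. Let $\mathcal W=\{\omega\in L^\infty(\Sigma_T):0\le\omega\le1\}$, with the weak\* topology. It is compact and metrizable, and the characteristic functions are dense in it. For $\omega\in\mathcal W$, let $y^\omega$ solve (2.1) with the boundary condition replaced by

$$
(2.3)\qquad \partial_{\nu_A}y=(1-\omega)f(y,u)+\omega f(y,v).
$$

Thus $y^{\chi_E}$ is the state of the spike perturbation that equals $v$ on $E$ and $u$ elsewhere. Applying [6, Theorem 5.1] with control set $[0,1]$, we see that $y^\omega$ exists, is unique, and is bounded independently of $\omega$ in $Y=C(\bar\Omega_T)\cap L^2(0,T;H^1(\Omega))$.

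For $g\in L^2(\Sigma_T)$, let $z_g$ be the variational solution of

$$
(2.4)\qquad \partial_tz+Az=0,\qquad \partial_{\nu_A}z=g,\qquad z(0)=0 .
$$

We define the bounded operator $S_{a,T}:L^2(\Sigma_T)\to L^2(\Omega)$ by $S_{a,T}\,g=z_g(T)$.

**LEMMA 2.1.** *The map $\omega\mapsto y^\omega$ is continuous from $\mathcal W$ to $Y$.*

*Proof.* Let $\omega_k\to\omega$. The corresponding fluxes $g_k$ are bounded in $L^\infty(\Sigma_T)$, so the functions $z_{g_k}$ are bounded in a Hölder space; see [7] and [6, section 5]. Since $y^{\omega_k}-z_{g_k}$ does not depend on $k$, every subsequence of $y^{\omega_k}$ has a further subsequence converging uniformly and weakly in $L^2(0,T;H^1(\Omega))$. We can pass to the limit in (2.3), so the limit is $y^\omega$. The energy identity for $y^{\omega_k}-y^\omega$ gives strong convergence of the gradients. $\square$

**3. Exact spike perturbations.** In this section we assume that

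$$
(3.1)\qquad \Gamma\text{ is of class }C^{1,1}\text{ and }a\in\mathcal A\text{ is Lipschitz.}
$$

**THEOREM 3.1.** *Assume (3.1), and let $f$ be independent of $y$. Let $Z\subset[0,T]$ be a closed set of measure zero. For every $\omega\in\mathcal W$ and every neighborhood $\mathcal V$ of $\omega$, there is a measurable set $E\subset\Sigma_T$ such that*

$$
\chi_E\in\mathcal V,\qquad m(E)=\int_{\Sigma_T}\omega\,dm,\qquad y^{\chi_E}(t)=y^\omega(t)\quad\forall t\in Z .
$$

For $\omega\equiv\rho$, the difference $y^{\chi_E}-y^\omega$ is the remainder $r_\rho$ of [6]. By Lemma 2.1, it can be made arbitrarily small in $Y$ while vanishing at all times in $Z$.

**THEOREM 3.2.** *Assume (3.1), and let $f$ satisfy (2.2). Let $\omega\in\mathcal W$, and suppose that for some $c>0$ and $\tau\in(0,T)$,*

$$
(3.2)\qquad c\le\omega\le1-c,\qquad |f(y^\omega,v)-f(y^\omega,u)|\ge c\qquad\text{a.e. on }\Gamma\times(T-\tau,T).
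$$

*Then every neighborhood of $\omega$ contains a characteristic function $\chi_E$ with $y^{\chi_E}(T)=y^\omega(T)$.*

*Remark 3.3.* The condition on $Z$ in Theorem 3.1 cannot be dropped. If $z_g(t)=0$ for all $t\in Z$, the weak form of (2.4) gives $g(t)=0$ for almost every $t\in Z$. For $g=(\chi_E-\rho)(f(v)-f(u))$, with $0<\rho<1$ and $f(v)\ne f(u)$ a.e., this forces $|Z|=0$.

*Example 3.4.* Under the hypotheses of Theorem 3.1, the set of final states of (2.1) is convex, whatever $\mathcal K$ is. No closure needs to be taken.

*Example 3.5.* Assume (3.1) and take $f=u$, $\mathcal K=[-1,1]$, and $y_0=0$. A control $\bar u$ that reaches a given state in the least time $T$ satisfies $|\bar u|=1$ a.e.

This follows by the argument of [18]. Suppose that $|\bar u|\le1-\epsilon$ on a set $D\subset\Gamma\times(t_0,T)$ of positive measure, with $t_0>0$. For $h<t_0$, Theorem 5.1 below gives $g_h$ supported in $D$ such that $S_{a,T}(\bar u\chi_{\{t<h\}}+g_h)=0$ and $\|g_h\|_\infty\to0$ as $h\to0$. For small $h$, the control $\bar u\chi_{\{t>h\}}-g_h$ is admissible, and after a translation it reaches the target in time $T-h$.

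**4. Equations with perfect memory.** We now return to the general hypotheses of section 2.

**DEFINITION 4.1.** *A coefficient $a\in\mathcal A$ has perfect memory if $S_{a,T}$ is injective on $L^2(\Sigma_T)$ for every $T>0$.*

**THEOREM 4.2.**

(i) *If $n\ge3$, the coefficients with perfect memory contain a dense $G_\delta$ subset of $\mathcal A$.*

(ii) *If $n\ge5$, there is a coefficient with perfect memory that equals the identity near $\Gamma$ and belongs to $C^{0,\alpha}(\bar\Omega)$ for every $\alpha<1$.*

**COROLLARY 4.3.** *Let $a$ have perfect memory, let $f$ satisfy (2.2), and let $0<\omega<1$ a.e. If $y^{\chi_E}(T)=y^\omega(T)$ for some measurable $E$, then $f(y^\omega,u)=f(y^\omega,v)$ a.e. on $\Sigma_T$.*

*Proof.* By injectivity the two states have the same flux, so they coincide. Subtracting the boundary conditions gives $(\chi_E-\omega)(f(y^\omega,v)-f(y^\omega,u))=0$. $\square$

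*Example 4.4.* Let $a$ have perfect memory, $f=u$, and $\mathcal K=\{0,1\}$. Then no final state lies strictly between two others. The final state produced by the flux $1/2$ is a uniform limit of attainable states, but it is not attainable.

*Example 4.5.* Let $a$ have perfect memory, and take $f=u$, $\mathcal K=[-1,1]$, and $y_0=0$. Then every control that does not vanish on an initial time interval, for instance $u\equiv1/2$, is the unique time-optimal control for its final state. Indeed, a faster control could be delayed so as to arrive at time $T$, and it would then have to equal $u$.

*Remark 4.6.* We do not know whether (i) holds for $n=2$, or whether (ii) holds for $n<5$. Nor do we know whether (3.2) can be removed from Theorem 3.2.

**5. Controls supported in measurable subsets of the boundary.** Assumption (3.1) is in force in this section, and $\|\cdot\|$ is the norm of $L^2(\Omega)$.

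**THEOREM 5.1.** *Assume (3.1), and let $D\subset\Gamma\times(t_0,t_1)$ have positive measure. There is $C$ such that every $z_0\in L^2(\Omega)$ at time $t_0$ is steered to zero at time $t_1$ by a flux $g$ that vanishes outside $D$ and satisfies $\|g\|_\infty\le C\|z_0\|$.*

We use two known estimates. In both, $C$ and $\vartheta\in(0,1)$ depend on the set $G$ only through $\eta>0$.

The first is a particular case of [15, Theorem 5.1]. Let $O\subset\mathbb R^k$ be a bounded domain and $K\subset O$ a compact set. Let $b$ be a symmetric, Lipschitz, uniformly positive definite matrix. If $\operatorname{div}(b\nabla U)=0$ in $O$ and $G\subset K$ has $(k-1)$-dimensional Hausdorff content at least $\eta$, then

$$
(5.1)\qquad \sup_K|\nabla U|\le C\Big(\sup_G|\nabla U|\Big)^{\vartheta}\Big(\sup_O|\nabla U|\Big)^{1-\vartheta}.
$$

The second is the propagation of smallness for holomorphic functions; see [2]. If $\phi$ is holomorphic with $|\phi|\le M$ in $\{\operatorname{Re}t>1/4\}$, and $G\subset[1/2,1]$ has measure at least $\eta$, then

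$$
(5.2)\qquad \sup_{|t-1|\le1/2}|\phi(t)|\le C\Big(\int_G|\phi|\Big)^{\vartheta}M^{1-\vartheta}.
$$

**LEMMA 5.2.** *For every $\eta>0$ there are $C$ and $\vartheta\in(0,1)$ with the following property. If $\partial_s^2U=AU$ in $\Omega\times(-4,4)$, $\partial_{\nu_A}U=0$ on $\Gamma\times(-4,4)$, and $F\subset\Gamma$ has $\sigma(F)\ge\eta$, then*

$$
\sup_{\Omega\times[-1,1]}|\nabla_{x,s}U|\le C\Big(\sup_{F\times[-1,1]}|U|\Big)^\vartheta\|U\|_{L^2(\Omega\times(-4,4))}^{1-\vartheta}.
$$

*Proof. Step 1. Reflection.* We use coordinates of the kind employed in [1], [4]. Flatten $\Gamma$ locally by a $C^{1,1}$ map, and let $\tilde a$ be the resulting Lipschitz coefficient in $\{x_n\ge0\}$. Put $b(x')=\tilde a(x',0)e_n/\tilde a_{nn}(x',0)$. With a mollifier $\varrho$ on $\mathbb R^{n-1}$, make the further change of variables

$$
(x',x_n)\longmapsto(x',0)+x_n\int b(x'-x_n\xi)\varrho(\xi)\,d\xi .
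$$

After an integration by parts, its first derivatives are constants plus integrals of $b(x'-x_n\xi)$ against smooth kernels. Hence it is $C^{1,1}$. It preserves $x_n$, fixes the hyperplane $x_n=0$, and has $x_n$-derivative $b$ there.

In the new coordinates, the entries $(i,n)$, $i<n$, of the coefficient therefore vanish on the hyperplane. Consequently the even extension of $U$ solves a divergence form equation in $n+1$ variables with symmetric Lipschitz coefficients.

Cover $\bar\Omega$ by finitely many such charts and interior balls, each relatively compact in a larger one. Normalize the $L^2$ norm of $U$ to be one. The Schauder estimates bound $U$ in $C^{1,1/2}(\bar\Omega\times[-3,3])$.

*Step 2. Smallness of the gradient.* Let $\epsilon>0$ be an upper bound for $|U|$ on $F\times[-1,1]$. We may assume that it is small. In one of the charts, $|U|\le\epsilon$ on a subset $G_0$ of the hyperplane of $n$-dimensional measure at least $c\eta$.

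Put $\delta=\epsilon^{1/4}$. Divide the hyperplane into cubes of side $c'\delta^2$, on each of which the first derivatives of $U$ oscillate by at most $\delta/2$. Suppose a tangential derivative has modulus at least $\delta$ somewhere in a cube. Then $U$ is monotone in that direction throughout the cube, with slope at least $\delta/2$. Thus $\{|U|\le\epsilon\}$ occupies a fraction at most $C\epsilon/\delta^3=C\epsilon^{1/4}$ of that cube.

Removing these cubes from $G_0$ leaves a set $G$ of measure at least $c\eta/2$. The normal derivative vanishes on the hyperplane, so $|\nabla U|\le C\delta$ on $G$. For subsets of a hyperplane, Hausdorff content and measure are comparable. Hence (5.1) gives $|\nabla U|\le C\epsilon^{\vartheta}$ in this chart, for $|s|\le1$.

Since $\Omega$ is connected, finitely many further applications of (5.1), on overlapping members of the cover, finish the proof. $\square$

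Let $\varphi(t)=e^{-tA}\varphi_0$ denote the solution with zero flux and initial value $\varphi_0$.

**LEMMA 5.3.** *For every $\eta>0$ there are $C$ and $\vartheta\in(0,1)$ such that, if $0<\tau\le1$, $D\subset\Gamma\times(\tau/2,\tau)$, and $m(D)\ge\eta\tau$, then*

$$
\|\varphi(\tau)\|\le Ce^{C/\tau}\Big(\int_D|\varphi|\,dm\Big)^\vartheta\|\varphi_0\|^{1-\vartheta}.
$$

*Proof.* Let $D_x=\{t:(x,t)\in D\}$. The points $x$ with $|D_x|\ge\eta\tau/(2\sigma(\Gamma))$ form a set of measure at least $\eta$. By Chebyshev's inequality, it has a subset $F$ with $\sigma(F)\ge\eta/2$ on which $\int_{D_x}|\varphi|\,dt\le(2/\eta)\int_D|\varphi|\,dm$.

For $\operatorname{Re}t>\tau/4$, the function $\varphi(t)$ is holomorphic with values in $C(\bar\Omega)$ and is bounded by $Ce^{C/\tau}\|\varphi_0\|$. For $x\in F$, estimate (5.2) and Cauchy's inequalities give

$$
|\partial_t^j\varphi(x,\tau)|\le j!\,(2/\tau)^jH,\qquad H=Ce^{C/\tau}\Big(\int_D|\varphi|\,dm\Big)^{\vartheta'}\|\varphi_0\|^{1-\vartheta'} .
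$$

Define

$$
U(x,s)=\sum_{j\ge0}\frac{s^{2j+1}}{(2j+1)!}(-\partial_t)^j\varphi(x,\tau)=\frac{\sinh(s\sqrt A)}{\sqrt A}\,e^{-\tau A}\varphi_0 .
$$

The series shows that $|U|\le e^{2/\tau}H$ on $F\times[-1,1]$. The spectral formula shows that $U$ solves the problem in Lemma 5.2 and has $L^2$ norm at most $Ce^{4/\tau}\|\varphi_0\|$. Since $\partial_sU(\cdot,0)=\varphi(\tau)$, that lemma gives the result. $\square$

*Proof of Theorem 5.1.* By the Hahn–Banach theorem and a reversal of time, it suffices to prove

$$
(5.3)\qquad \|\varphi(T)\|\le C\int_D|\varphi|\,dm
$$

for every $T>0$ and every $D\subset\Sigma_T$ of positive measure. We use the telescoping argument of [19], [2].

Choose a Lebesgue point $t_*\in(0,T)$ of $t\mapsto\sigma\{x:(x,t)\in D\}$ at which this function has a positive value $4\eta$. Take $C,\vartheta$ from Lemma 5.3 and fix $q\in(1-\vartheta,1)$. Set

$$
t_k=t_*+q^k,\qquad\tau_k=t_k-t_{k+1},\qquad D_k=D\cap\{t_k-\tau_k/2<t<t_k\}.
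$$

For all $k\ge k_0$, with $k_0$ large, we have $t_k<T$ and $m(D_k)\ge\eta\tau_k$.

Choose $L$ with $L(1-(1-\vartheta)/q)\ge C$, and put $X_k=e^{-L/\tau_k}\|\varphi(t_k)\|$. Lemma 5.3 and Young's inequality give

$$
X_k\le C\Big(\int_{D_k}|\varphi|\,dm\Big)^\vartheta X_{k+1}^{1-\vartheta}\le C'\int_{D_k}|\varphi|\,dm+X_{k+1}.
$$

Since $X_k\to0$ and $\|\varphi(T)\|\le\|\varphi(t_{k_0})\|$, summation proves (5.3). $\square$

**6. Eigenfunctions that record the control.** We first need an eigenfunction supported in a thin layer, for a coefficient close to the identity in a Hölder norm. The alternation of two angular variables, and the absorption of cutoff errors into the matrix, come from the constructions in [20], [17], [16], [9]. We give a complete proof of the version required here. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**PROPOSITION 6.1.** *Let $0<\alpha<1$. There are $C,N>0$ such that, for every small $\ell>0$, there exist a symmetric $2\times2$ matrix field $B$ and a smooth real function $e$ on $\mathbb R\times\mathbb T^2$ with the following properties:*

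(1) *$B=I$ and $e=0$ for $|s|\ge\ell$, and $\|B-I\|_{C^{0,\alpha}}\le C\ell$;*

(2) *in $\{|s|<\ell\}$, $B$ is smooth and $\nabla e\ne0$ a.e.;*

(3) *$\mathcal Be:=-\partial_s^2e-\operatorname{div}_\xi(B\nabla_\xi e)=\lambda e$, where $\lambda=\ell^{-2N}$.*

*Proof.* Put $P=2/(1-\alpha)$ and $N=(P+1)/(1-\alpha)$. All constants below are independent of $\ell$ and $j$.

*Step 1. Amplitude and frequencies.* For $|s|<\ell$ define

$$
d=\frac{\ell^2-s^2}{\ell},\qquad \gamma=\frac s\ell\,d^{-N},\qquad \psi=\exp\Big(-\int_0^s\gamma\Big),\qquad \mu=\lambda+\gamma^2-\gamma' .
$$

Then $\psi''+\lambda\psi=\mu\psi$, and $\psi$ vanishes faster than any power of $d$ at $s=\pm\ell$.

We have $d\le\ell$, $|d'|\le2$, and $|\gamma^{(i)}|\le Cd^{-N-i}$ for $i\le2$. Considering $|s|\le\ell/2$ and $|s|\ge\ell/2$ separately, we see that $\lambda+\gamma^2$ is comparable to $d^{-2N}$. For small $\ell$ the same holds for $\mu$, and $|\mu'|\le C\mu/d$.

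The function $\tau(s)=\int_0^sd^{-P}$ maps $(-\ell,\ell)$ onto $\mathbb R$, and

$$
|\partial_\tau\log d|+|\partial_\tau\log\mu|\le Cd^{P-1}.
$$

For $j\in\mathbb Z$, let $k_j$ be the value of $\sqrt\mu$ at $\tau=j$, rounded up to an integer. Where $|\tau-j|\le1$, the numbers $k_j$ and $k_{j\pm1}$ are comparable to $d^{-N}$, and

$$
(6.1)\qquad |\mu/k_j^2-1|\le Cd^{P-1}.
$$

*Step 2. The function.* Choose smooth functions $\chi,\tilde\chi:\mathbb R\to[0,1]$ as follows. The first equals one on $[-0.6,0.6]$ and is supported in $[-0.7,0.7]$. The second equals one on $[-0.7,0.7]$ and is supported in $[-0.9,0.9]$. Put $\chi_j(s)=\chi(\tau(s)-j)$ and $\tilde\chi_j(s)=\tilde\chi(\tau(s)-j)$.

Let $c_j=\cos(k_j\xi_1)$ for odd $j$ and $c_j=\cos(k_j\xi_2)$ for even $j$. Define

$$
e=\psi\sum_j\chi_jc_j,\qquad b_1=1+\sum_{j\text{ odd}}\tilde\chi_j\Big(\frac\mu{k_j^2}-1\Big),\qquad b_2=1+\sum_{j\text{ even}}\tilde\chi_j\Big(\frac\mu{k_j^2}-1\Big).
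$$

The extension of $e$ by zero is smooth. At every $s\in(-\ell,\ell)$ some $\chi_j$ equals one, and at most one mode of each parity is present. Hence $\nabla_\xi e\ne0$ a.e. in the layer. Direct calculation gives

$$
(6.2)\qquad (\partial_s^2+b_1\partial_{\xi_1}^2+b_2\partial_{\xi_2}^2+\lambda)e=\psi\sum_j\epsilon_jc_j,\qquad \epsilon_j=\chi_j''-2\gamma\chi_j' .
$$

*Step 3. Absorption of the error.* The function $\epsilon_j$ is supported in the two zones $0.6\le|\tau-j|\le0.7$. In each zone $e=\psi(c_i+\chi_jc_j)$, where $i$ is the neighboring index.

Suppose that $j$ is even; otherwise interchange $\xi_1$ and $\xi_2$. Write $X=k_i\xi_1$ and $X'=k_j\xi_2$, and in this zone set

$$
R_j=\begin{pmatrix}k_i^{-2}(2\chi_j\sin^2X'-\cos X\cos X')&-2(k_ik_j)^{-1}\sin X\sin X'\\ -2(k_ik_j)^{-1}\sin X\sin X'&0\end{pmatrix}.
$$

Then

$$
R_j\nabla_\xi e=\psi\,\big(k_i^{-1}\sin X\cos X\cos X',\ 2k_j^{-1}\sin^2X\sin X'\big).
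$$

Its divergence in $\xi$ is $\psi(\cos2X+2\sin^2X)\cos X'=\psi c_j$. By (6.2), property (3) holds with

$$
B=\operatorname{diag}(b_1,b_2)-R,\qquad R=\sum_j\epsilon_jR_j .
$$

*Step 4. The Hölder norm.* The $i$th derivatives of the cutoffs are $O(d^{-iP})$ for $i\le3$. Together with (6.1), this gives

$$
|b_i-1|\le Cd^{P-1},\quad |b_i'|\le Cd^{-1},\qquad |R|\le Cd^{N-P},\quad|\nabla R|\le Cd^{-P}.
$$

Suppose that $|g|\le Cd^p$ and $|\nabla g|\le Cd^{p-r}$, with $r\ge1$ and $p\ge\alpha r$. Then the extension of $g$ by zero has Hölder seminorm at most $C\ell^{p-\alpha r}$. To see this, take two points and let $d$ be the larger of their two values. Use the gradient bound if their distance is at most $d^r/4$, and the bound on $|g|$ otherwise.

For both $(p,r)=(P-1,P)$ and $(p,r)=(N-P,N)$ we have $p-\alpha r=1$. This proves (1). $\square$

To place the layer in $\mathbb R^n$, $n\ge3$, take a smooth embedding $\iota:\mathbb T^{n-1}\to\mathbb R^n$ with unit normal $\nu$. Let $J(r,\cdot)$ be the absolute Jacobian of the tubular map $\iota+r\nu$. Replacing $r$ by $s=\int_0^rJ$ gives, for small $s_0$, a smooth embedding

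$$
\Theta:(-s_0,s_0)\times\mathbb T^2\times\mathbb T^{n-3}\to\mathbb R^n,\qquad|\det D\Theta|=1 .
$$

We denote its variables by $(s,\xi,\theta)$. Let $Q$ be a constant symmetric positive definite matrix of order $n-3$. The coefficient

$$
(6.3)\qquad \big(D\Theta\,\operatorname{diag}(1,B,Q)\,D\Theta^T\big)\circ\Theta^{-1}
$$

corresponds in these variables to the operator $\mathcal B-\operatorname{div}_\theta(Q\nabla_\theta)$. We call the image of $\{|s|<\ell\}$ a *shell*.

The next proposition converts compactly supported eigenfunctions into information about the flux. For $T>0$, $\zeta\in L^2(\Sigma_T)$, and $\eta>0$, put

$$
\mathcal O(T,\zeta,\eta)=\{a\in\mathcal A:\operatorname{dist}(\zeta,\operatorname{Ran}S_{a,T}^*)<\eta\}.
$$

By the energy estimate, $z_g$ depends continuously on $a$ in $C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$, uniformly for $\|g\|_{L^2}\le1$. Hence these sets are open.

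We write $p\odot q=pq^T+qp^T$. If $p\ne0$ and $p\odot q=0$, then $q=0$.

**PROPOSITION 6.2.** *Let $a\in\mathcal A$, and let $O\Subset\Omega$ be open. Let $\Phi_1,\dots,\Phi_K\in C_c^\infty(\Omega)$ satisfy $A\Phi_k=\lambda_k\Phi_k$. Assume the following condition.*

(H) *If real functions $W_k\in H^1(\Omega)$ satisfy $AW_k=\lambda_kW_k$ in $\Omega$ and $\sum_k\nabla\Phi_k\odot\nabla W_k=0$ a.e. in $O$, then all the $W_k$ vanish near $\Gamma$.*

*Suppose also that $\operatorname{dist}(\zeta,\mathcal E)<\eta$, where*

$$
\mathcal E=\Big\{\sum_{k=1}^Ke^{-\lambda_k(T-t)}h_k(x):h_k\in L^2(\Gamma)\Big\}.
$$

*Then there is a symmetric matrix field $M\in C_c^\infty(O)$ such that $a+\epsilon M\in\mathcal O(T,\zeta,\eta)$ for all small $\epsilon>0$.*

*Proof.* For $g\in L^2(\Sigma_T)$ put

$$
W_k=\int_0^Te^{-\lambda_k(T-t)}z_g(t)\,dt,\qquad F_k=\int_0^Te^{-\lambda_k(T-t)}g(t)\,dt .
$$

Let $z_g^\epsilon$ solve (2.4) with coefficient $a+\epsilon M$. Testing its equation with $\Phi_k$, which vanishes on $\Gamma$, we obtain

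$$
(S_{a+\epsilon M,T}\,g,\Phi_k)=-\epsilon\int_0^Te^{-\lambda_k(T-t)}\int_\Omega M\nabla z_g^\epsilon\cdot\nabla\Phi_k\,dx\,dt .
$$

Let $\Psi\in L^2(\Omega)$. As $\epsilon\to0$, the function $S^*_{a+\epsilon M,T}(\Psi+\epsilon^{-1}\sum_k\Phi_k)$ therefore converges strongly in $L^2(\Sigma_T)$. Its limit represents the functional

$$
(6.4)\qquad g\longmapsto(S_{a,T}\,g,\Psi)-\sum_k\int_\Omega M\nabla W_k\cdot\nabla\Phi_k\,dx .
$$

As $(M,\Psi)$ varies, these limits form a linear space $V$. It suffices to show that $\mathcal E\subset\overline V$.

Let $g\perp V$. By (6.4), $z_g(T)=0$ and $\sum_k\nabla\Phi_k\odot\nabla W_k=0$ in $O$. Multiplying (2.4) by $e^{-\lambda_k(T-t)}$ and integrating in time gives

$$
\int_\Omega(a\nabla W_k\cdot\nabla\phi-\lambda_kW_k\phi)\,dx=\int_\Gamma F_k\phi\,d\sigma\qquad\forall\phi\in H^1(\Omega).
$$

By (H), each $W_k$ vanishes near $\Gamma$. Test functions supported near $\Gamma$ now show that $F_k=0$. Hence $g\perp\mathcal E$. $\square$

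**7. Proof of the main theorems.**

*Proof of Theorem 3.1.* We use the extreme point method of Lindenstrauss [14]. Choose $\phi_0=1$ and $\phi_1,\dots,\phi_k\in L^1(\Sigma_T)$ such that every $\omega'\in\mathcal W$ satisfying

$$
(7.1)\qquad \int_{\Sigma_T}(\omega'-\omega)\phi_i\,dm=0,\qquad 0\le i\le k,
$$

belongs to $\mathcal V$. Let $\mathcal C$ consist of the $\omega'\in\mathcal W$ that satisfy (7.1) and $y^{\omega'}(t)=y^\omega(t)$ for all $t\in Z$.

With $h=f(v)-f(u)$ we have $y^{\omega'}-y^\omega=z_{h(\omega'-\omega)}$. Thus $\mathcal C$ is nonempty, convex, and compact, and it has an extreme point $\omega^*$. We claim that $\omega^*$ is a characteristic function.

Otherwise $\epsilon\le\omega^*\le1-\epsilon$ on a set $D$ of positive measure. Since $Z$ is closed and null, we can shrink $D$ so that it lies in $\Gamma\times(t_0,t_2)$, with $(t_0,t_2)\cap Z=\emptyset$. Shrinking $D$ and $\epsilon$ further, we may suppose that either $h=0$ on $D$ or $|h|\ge\epsilon$ on $D$.

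Consider the space of $\beta\in L^\infty(\Sigma_T)$ that vanish outside $D$ and satisfy $z_{h\beta}(t_2)=0$. It is infinite dimensional. This is clear if $h=0$ on $D$. In the other case, choose $t_1$ dividing $D$ into two parts of positive measure. By Theorem 5.1, any bounded flux on the earlier part can be compensated by a bounded flux on the later part.

The space therefore contains some $\beta\ne0$ that is orthogonal to all the $\phi_i$ and satisfies $|\beta|\le\epsilon$. Since $z_{h\beta}$ vanishes outside $(t_0,t_2)$, both $\omega^*+\beta$ and $\omega^*-\beta$ belong to $\mathcal C$. This contradicts extremality. $\square$

*Proof of Theorem 3.2.* Write $\bar y=y^\omega$ and let $\bar g$ be its flux. The given neighborhood contains a set

$$
\Big\{\omega'\in\mathcal W:\Big|\int_{\Sigma_T}(\omega'-\omega)\phi_i\,dm\Big|<2\delta\ \text{ for all }i\Big\}
$$

defined by finitely many $\phi_i\in L^1(\Sigma_T)$. Choose $T-\tau<t_1<t_2<\cdots$ converging to $T$, with $\int_{\{t>t_1\}}|\phi_i|\,dm<\delta$ for all $i$.

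We claim that for each $k$ there is $\epsilon_k\in(0,1/k)$ with the following property. Every continuous datum at time $t_k$ that is within $\epsilon_k$ of $\bar y(t_k)$ in the uniform norm can be steered to $\bar y(t_{k+1})$ by a weight with values in $[0,1]$.

Indeed, Theorem 5.1 steers the difference of the two data to zero. The flux $g$ and the corresponding solution $z$ of the linear equation satisfy $\|g\|_\infty+\|z\|_\infty\le C_k\epsilon_k$. The function $\tilde y=\bar y+z$ satisfies (2.3) with the weight

$$
\tilde\omega=\frac{\bar g+g-f(\tilde y,u)}{f(\tilde y,v)-f(\tilde y,u)} .
$$

By (2.2) and (3.2), if $\epsilon_k$ is small, this weight is well defined and $|\tilde\omega-\omega|\le c$. The claim follows.

We now use Lemma 2.1 and the density of characteristic functions on successive time intervals. First choose $E\cap\{t<t_1\}$ so that the state at $t_1$ is within $\epsilon_1$ of $\bar y(t_1)$ and $|\int_{\{t<t_1\}}(\chi_E-\omega)\phi_i\,dm|<\delta$ for all $i$. Once $E$ is defined up to $t_k$, approximate the weight given by the claim so closely that the state at $t_{k+1}$ is within $\epsilon_{k+1}$ of $\bar y(t_{k+1})$.

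The resulting $\chi_E$ lies in the given neighborhood. Both $y^{\chi_E}$ and $\bar y$ are continuous on $\bar\Omega_T$, and $\epsilon_k\to0$. Hence they agree at $T$. $\square$

*Proof of Theorem 4.2.* Let $T$ and $1/\eta$ range over the positive integers, and let $\zeta$ range over a countable dense subset of $L^2(\Sigma_T)$. Enumerate the corresponding open sets $\mathcal O(T,\zeta,\eta)$ as $\mathcal O_1,\mathcal O_2,\dots$.

If $a$ belongs to all of them, then $S_{a,T}^*$ has dense range for each integer $T$, so $S_{a,T}$ is injective. A flux on a shorter interval can be delayed and extended by zero. Thus $a$ has perfect memory.

*Step 1. A cell close to the identity.* Let $n\ge3$ and $\delta>0$. We use the Nash–Kuiper theorem [13]: a strictly short embedding of a compact Riemannian $(n-1)$-manifold in $\mathbb R^n$ is a uniform limit of $C^1$ isometric embeddings. It gives a $C^1$ isometric embedding of the flat torus $\mathbb T^{n-1}$ in the open unit ball.

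Take for $\iota$ a smooth embedding sufficiently close to this one in $C^1$. For small $s_0$, the matrix $D\Theta$ is then as close to orthogonal as we wish. With $Q=I$ and $\ell$ small, the coefficient (6.3) differs from $I$ by less than $\delta$. Join it to $I$ by a cutoff in $s$ that equals one near the closed shell.

We obtain a continuous coefficient $G$ on $\mathbb R^n$ such that $\|G-I\|_\infty<\delta$ and $G-I$ is supported in the open unit ball. It has the eigenfunction $e\circ\Theta^{-1}$, extended by zero, with eigenvalue $\lambda>0$. Replacing $B$ by $I$ makes $G$ smooth and changes it only in the shell.

*Step 2. Proof of* (i). By Baire's theorem, it suffices to show that each $\mathcal O(T,\zeta,\eta)$ is dense. Every element of $\mathcal A$ is a uniform limit of smooth coefficients that are constant on some ball in $\Omega$. Fix such a coefficient. On that ball we use linear coordinates in which the constant is $I$.

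For small $c>0$, we can place there pairwise disjoint closed balls $D_k$ of radii $r_k=ck^{-1/2}$, $k\ge1$. Indeed, each new center only has to avoid the doubles of the previous balls. Their total volume is at most $Cc^n\sum_k k^{-n/2}$, which is small because $n\ge3$.

Put $\lambda_k=\lambda/r_k^2=k\lambda/c^2$. By the Weierstrass theorem, the functions $e^{-\lambda_k(T-t)}$ span a dense subspace of $L^2(0,T)$. Hence $\operatorname{dist}(\zeta,\mathcal E)<\eta$ if $K$ is large.

Insert a rescaled copy of $G$ in each of $D_1,\dots,D_K$. This changes the coefficient by at most $C\delta$. It produces eigenfunctions $\Phi_k$ with eigenvalues $\lambda_k$ and disjoint supports.

Let $O$ be the union of the shells. We verify (H). In the $k$th shell, $\nabla\Phi_k\odot\nabla W_k=0$ and $\nabla\Phi_k\ne0$ a.e. Therefore $\nabla W_k=0$ there, and the equation gives $W_k=0$ there.

It follows that $W_k$ still solves its equation if $B$ is replaced by $I$ in that shell. The resulting coefficient is smooth in the connected open set $\Omega\setminus\bigcup_{i\le K,\,i\ne k}D_i$. By unique continuation [3], $W_k$ vanishes in this set, and in particular near $\Gamma$.

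Proposition 6.2 gives an arbitrarily small further perturbation that belongs to $\mathcal O(T,\zeta,\eta)$. This proves (i).

*Step 3. Many eigenvalues in one shell.* Let $n\ge5$. Choose $Q$ so that its entries $Q_{ij}$, $i\le j$, are linearly independent over the rationals. If $p,k\in\mathbb Z^{n-3}$ and $Qp\cdot k=0$, then $p\odot k=0$. Thus

$$
(7.2)\qquad Qp\cdot k\ne0\qquad\forall p,k\in\mathbb Z^{n-3}\setminus\{0\}.
$$

Write $q(k)=Qk\cdot k$. By (7.2), $q(k)=q(k')$ only if $k=\pm k'$.

Let $\tilde a\in\mathcal A$ be smooth, and suppose that it is given by (6.3) with $B=I$ on a layer $\Theta(I_0\times\mathbb T^{n-1})\Subset\Omega$, where $I_0$ is an open interval. Insert in this layer a translate in $s$ of the field $B$ of Proposition 6.1. Choose $\ell$ so that $\lambda$ avoids the countable set $\{q(l)-q(k):l,k\in\mathbb Z^{n-3}\}$. Call the new coefficient $a$ and its shell $O$.

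For $k\ne0$, the functions $2e(s,\xi)\cos(k\cdot\theta)$ are compactly supported eigenfunctions, with eigenvalues $\lambda_k=\lambda+q(k)$. Since $n-3\ge2$, the reciprocals of the distinct eigenvalues have infinite sum. By Müntz's theorem, the functions $e^{-\lambda_k(T-t)}$ span a dense subspace of $L^2(0,T)$.

Given $(T,\zeta,\eta)$, we can therefore choose a finite set $\Lambda=-\Lambda\subset\mathbb Z^{n-3}\setminus\{0\}$ for which $\operatorname{dist}(\zeta,\mathcal E)<\eta$. We use one eigenfunction for each pair $\pm k$ in $\Lambda$.

To verify (H), put $W_{-k}=W_k$. These functions are smooth in $O$. The $(s,\xi)$ block of the tensor identity in (H) reads

$$
\nabla_{s,\xi}e\odot\sum_{k\in\Lambda}\exp(ik\cdot\theta)\nabla_{s,\xi}W_k=0 .
$$

Since $\nabla_{s,\xi}e\ne0$ a.e., the sum vanishes in $O$.

Let $w_{k,l}(s,\xi)$ be the $l$th Fourier coefficient of $W_k$ in $\theta$. For every $p\in\mathbb Z^{n-3}$ we obtain

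$$
(7.3)\qquad \sum_{k\in\Lambda}w_{k,p-k}=\text{constant}.
$$

On the other hand, the equation for $W_k$ gives

$$
\mathcal Bw_{k,p-k}=\big(\lambda+q(k)-q(p-k)\big)w_{k,p-k}=\big(\lambda-q(p)+2Qp\cdot k\big)w_{k,p-k}.
$$

If $p\ne0$, these eigenvalues are pairwise distinct by (7.2). They are nonzero by the choice of $\lambda$, whereas $\mathcal B$ annihilates constants. Eigenfunctions with distinct eigenvalues are linearly independent, so every term in (7.3) vanishes when $p\ne0$.

Hence $W_k=w_{k,-k}\exp(-ik\cdot\theta)$ in $O$. As $W_k$ is real and $k\ne0$, this forces $W_k=0$ in $O$. Then $W_k$ also solves its equation with the smooth coefficient $\tilde a$, and it vanishes in $\Omega$ by [3]. This proves (H).

Proposition 6.2 now gives $a+\epsilon M\in\mathcal O(T,\zeta,\eta)$. For any prescribed $\alpha<1$, the difference $a+\epsilon M-\tilde a$ is as small as we wish in $C^{0,\alpha}$, by choosing first $\ell$ and then $\epsilon$.

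Finally we mollify this difference. Its Hölder norm does not increase, and its support stays inside the layer. The coefficient remains in $\mathcal O(T,\zeta,\eta)$, because that set is open in the uniform norm. We have shown that each $\mathcal O_j$ can be reached from $\tilde a$ by a *smooth* perturbation, compactly supported in the layer and arbitrarily small in $C^{0,\alpha}$.

*Step 4. Proof of* (ii). Take $\Theta$ with image relatively compact in $\Omega$. Choose a smooth $a_0\in\mathcal A$ that equals $I$ near $\Gamma$ and is given by (6.3), with $B=I$, for $|s|<s_0/2$. Choose disjoint open intervals $I_j\subset(-s_0/2,s_0/2)$, $j\ge1$, and put $\alpha_j=j/(j+1)$ and $\delta_0=1$.

Apply Step 3 successively in the layers over the $I_j$. At stage $j$ we obtain a smooth $a_j\in\mathcal O_j$ with

$$
\|a_j-a_{j-1}\|_{C^{0,\alpha_j}}\le\delta_{j-1}.
$$

We then choose $0<\delta_j\le\delta_{j-1}/2$ so that the closed uniform ball with center $a_j$ and radius $2\delta_j$ is contained in $\mathcal O_j$.

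The sequence $a_j$ converges in $C^{0,\alpha}(\bar\Omega)$ for every $\alpha<1$. Its limit $a$ equals $I$ near $\Gamma$ and satisfies $\|a-a_j\|_\infty\le2\delta_j$ for all $j$. It therefore belongs to every $\mathcal O_j$ and has perfect memory. $\square$
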